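\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\weak}{\stackrel{w}{\longrightarrow}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bigo}{\mathrm{O}}
\newcommand{\smallo}{\mathrm{o}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Central limit theorems for Chung-Lu random graphs]{A short proof of the central limit theorems for the principal eigenvalue and eigenvector of Chung-Lu random graphs with comparable degrees}
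\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes showed that the principal eigenvalue of a Chung-Lu random graph on $n$ vertices, and each component of its principal eigenvector, have Gaussian fluctuations. We give a short proof of their two theorems, for expected degrees that are all of the same order $d$ with $(\log n)^{2\xi}\ll d\ll n$ for some $\xi>2$. This contains the range they considered. Non-negativity of the adjacency matrix forces the eigenvector to be close, in every component, to a weighted degree vector, and the Efron-Stein inequality turns this into the central limit theorem for the eigenvalue. The proof needs no resolvent series and no counting of paths.
\end{abstract}

\keywords{Chung-Lu random graph; principal eigenvalue and eigenvector; central limit theorem; power iteration; Efron-Stein inequality}
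\subjclass[2020]{60B20, 05C80, 60F05}

\maketitle

\section{Introduction, main results and discussion}

\subsection{Introduction}

When the degrees of a random graph are large and comparable, the top eigenvalue and eigenvector of its adjacency matrix fluctuate like linear functions of the edges. For Chung-Lu random graphs this was established by Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes \cite{DGHHM}. The aim of this paper is to derive their results from a few textbook inequalities.

\subsubsection{Setting}

The model of Chung and Lu \cite{CL} attaches a weight $d_i>0$ to each vertex $i\in[n]=\{1,\ldots,n\}$. Edges appear independently, with probabilities proportional to $d_id_j$ and normalised so that $d_i$ is the expected degree of $i$. Equal weights give the Erd\H{o}s-R\'enyi random graph. We exploit two features of the adjacency matrix $A$: its mean has rank one, and its entries are non-negative.

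\subsubsection{Principal eigenvalue and eigenvector}

F\"uredi and Koml\'os \cite{FK} proved a central limit theorem (CLT) for the largest eigenvalue $\lambda_1$ of a dense Erd\H{o}s-R\'enyi random graph. Sparse graphs are harder. If the degrees are of order $d$, then $\lambda_1$ fluctuates on the scale $\sqrt{d/n}$, while each order of perturbation theory gains only a power of $d$. For polylogarithmic $d$, no fixed order reaches that scale. Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY} dealt with this by expanding in powers of $H=A-\Exp[A]$ and controlling about $\log n$ terms through high moments. Their method was carried over to inhomogeneous graphs of finite rank in \cite{CCH}, and recently to directed graphs in \cite{HP}. Diaconu \cite{Dia} gave a proof through traces of powers of $A$, for Erd\H{o}s-R\'enyi random graphs with polynomially large degrees.

\subsubsection{Chung-Lu random graphs}

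The proof in \cite{DGHHM} also follows the method of \cite{EKYY}. We replace it by two observations. Let $u$ be the principal eigenvector of $\Exp[A]$. First, $Au$ satisfies the eigenvalue equation for $A$ with a very small relative error in every component. Since $A$ preserves componentwise inequalities, $Au$ hardly changes direction during the $\log n$ steps that power iteration needs to converge. This identifies the eigenvector. Second, the effect of a single edge on $\lambda_1-\la u,Au\ra$ is governed by the distance between the eigenvector and $u$. This difference therefore has negligible variance, and there is no need to expand it. The two steps build on ideas of Mitra \cite{Mit} and of Lugosi, Mendelson and Zhivotovskiy \cite{LMZ}, respectively.

\subsubsection{Outline}

The two theorems are stated in Section~\ref{sub:results}, and Section~\ref{sub:discussion} compares the proof with earlier ones. Section~\ref{sec:value} establishes the approximation of the eigenvector and deduces the theorem on the eigenvalue. Section~\ref{sec:vector} deduces the theorem on the eigenvector.

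\subsection{Main results}
\label{sub:results}

\subsubsection{Set-up}

For positive weights $(d_i)_{i\in[n]}$, which may depend on $n$, put
\[
m_k=\sum_{i\in[n]}d_i^k\quad(k=1,2,3),\qquad m_\infty=\max_{i\in[n]}d_i,\qquad m_0=\min_{i\in[n]}d_i,\qquad p_{ij}=\frac{d_id_j}{m_1}.
\]
The adjacency matrix $A=(a_{ij})$ is symmetric, and $(a_{ij})_{i\le j}$ are independent Bernoulli random variables with means $p_{ij}$. In particular, self-loops may occur.

\begin{assumption}
\label{ass:deg}
As $n\to\infty$, the weights satisfy:
\begin{itemize}
\item[(D1)] {\bf Connectivity and sparsity:} $(\log n)^{2\xi}\ll m_\infty\ll n$ for some $\xi>2$.
\item[(D2)] {\bf Bounded inhomogeneity:} $m_0\asymp m_\infty$. \hfill$\spadesuit$
\end{itemize}
\end{assumption}

\noindent
These conditions give $\max_{i,j}p_{ij}\to0$, so the model is well defined for large $n$. They are the conditions of \cite{DGHHM}, with the upper bound $m_\infty\ll n^{1/2}$ relaxed.

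\subsubsection{Notation}

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n$. By the Perron-Frobenius theorem, $\lambda_1$ has a unit eigenvector $v_1$ with non-negative components. If there are several, any fixed rule may be used to select one. The unit vector $u$ is defined by
\[
u(i)=\frac{d_i}{\sqrt{m_2}},\qquad i\in[n],
\]
and is called $\tilde e$ in \cite{DGHHM}. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\weak$ for convergence in law. Inequalities between vectors are componentwise. We always take $n$ large, and implied constants are deterministic and uniform over the vertices.

\begin{definition}
An event $\cE$ holds \emph{with high probability} (whp) if $\Pro(\cE^c)\le\ee^{-(\log n)^\xi}$ for large $n$, with $\xi$ as in (D1).
\end{definition}

\subsubsection{CLT for the principal eigenvalue}

The first theorem contains \cite[Theorem 1.5]{DGHHM}. (Our references to \cite{DGHHM} use the numbering of its arXiv version of July 2022.)

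\begin{theorem}
\label{thm:value}
Suppose that Assumption~\ref{ass:deg} is satisfied. Then, as $n\to\infty$:
\begin{itemize}
\item[{\rm(I)}]
\[
\Exp[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}+\smallo(1).
\]
\item[{\rm(II)}] With $\sigma_1^2=\sum_{i,j}p_{ij}^3(1-p_{ij})\sim m_3^2/m_1^3$,
\[
\frac{m_2}{m_1}\left(\frac{\lambda_1-\Exp[\lambda_1]}{\sigma_1}\right)\weak\mathcal N(0,2).
\]
\end{itemize}
\end{theorem}

\subsubsection{CLT for the principal eigenvector}

The second theorem contains \cite[Theorem 1.6]{DGHHM}, once a misprint there is corrected (see Remark~\ref{rem:compare}).

\begin{theorem}
\label{thm:vector}
Suppose that Assumption~\ref{ass:deg} is satisfied, and let $i=i(n)\in[n]$ be deterministic. Then, as $n\to\infty$:
\begin{itemize}
\item[{\rm(I)}] $\la v_1,u\ra=1+\bigo\big((\log n)^\xi/m_\infty\big)=1+\smallo(1)$ whp.
\smallskip
\item[{\rm(II)}] $\|v_1-u\|_\infty=\bigo\big((\log n)^{\xi/2}/\sqrt{nm_\infty}\big)$ whp.
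\smallskip
\item[{\rm(III)}] $\Exp[v_1(i)]=d_i/\sqrt{m_2}+\bigo\big((\log n)^\xi/\sqrt{m_2}\big)$.
\smallskip
\item[{\rm(IV)}] With $s_1^2(i)=\sum_jd_j^2p_{ij}(1-p_{ij})\sim d_im_3/m_1$,
\[
\frac{m_2^{3/2}}{m_1}\left(\frac{v_1(i)-d_i/\sqrt{m_2}}{s_1(i)}\right)\weak\mathcal N(0,1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
\label{rem:compare}
In \cite{DGHHM} the exponents of $\log n$ in (II) and (III) are twice as large, and (IV) requires the additional condition $m_\infty\gg(\log n)^{4\xi}$. The prefactor in \cite[Theorem 1.6(IV)]{DGHHM} is printed as $m_2/m_1$, which would make the limit zero. The prefactor $m_2^{3/2}/m_1$ above agrees with the statement that is proved in \cite[Section 3]{DGHHM}, and with \cite[Corollary 1.7]{DGHHM}. \hfill$\spadesuit$
\end{remark}

\subsection{Discussion}
\label{sub:discussion}

We describe what the proof avoids and what it borrows.

\medskip\noindent
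{\bf 1.}
The argument in \cite{DGHHM} rests on concentration of $\la u,H^ku\ra$ and on bounds for the components of $H^ku$, for all $k\le\log n$. For the proofs it refers to the moment computations behind \cite[Lemmas 6.5 and 7.10]{EKYY}. It also uses the sharp bound on $\|H\|$ from \cite{BBK}, Talagrand's inequality, and an auxiliary fixed-point equation for the centering of $\lambda_1$. None of these is needed here. Our probabilistic inputs are the inequalities of Bernstein and Efron-Stein and the CLT of Lindeberg. The only spectral information that we need about $H$ is the crude bound $\|H\|=\smallo(m_\infty)$.

\medskip\noindent
{\bf 2.}
Lemma~\ref{lem:power} is a form of the power iteration argument of Mitra \cite{Mit}, who applied it to the constant vector in an Erd\H{o}s-R\'enyi random graph. Started from $u$, this argument leaves an error larger than the fluctuations of $v_1(i)$. We start it from $Au$, which gains a factor $\sqrt{m_\infty}$. That $Au$ is the better componentwise approximation was shown for general low-rank models by Abbe, Fan, Wang and Zhong \cite{AFWZ}. Deleting a row and a column, as we do once in Lemma~\ref{lem:conc}, is a simple instance of the leave-one-out device used there, but we never compare eigenvectors of different matrices. Componentwise limit theorems for general low-rank models were obtained by Xie \cite{Xie}. The improvements in Remark~\ref{rem:compare} are claimed only relative to \cite{DGHHM}.

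\medskip\noindent
{\bf 3.}
Combining the Efron-Stein inequality with the variational formula for $\lambda_1$ is standard \cite[Example 3.14]{BLM}. Lugosi, Mendelson and Zhivotovskiy \cite{LMZ} added Mitra's argument and obtained $\Var(\lambda_1)=\bigo(p)$ for Erd\H{o}s-R\'enyi random graphs with $np\ge C(\log n)^3$; see also \cite[Section 4]{Lei}. We carry out their computation after subtracting the linear term $\la u,Au\ra$, which yields a limit law in place of a variance bound. Proving a CLT by bounding the variance of a remainder is itself a classical strategy, recently used for random graphs in \cite{AEKP}. The computation of $\Exp[\lambda_1]$ is in the spirit of \cite{FK}.

\medskip\noindent
{\bf 4.}
The proof relies on a positive approximate eigenvector and on the symmetry of $A$. It does not cover the further outliers studied in \cite{CCH}, or the directed graphs of \cite{HP}.

\section{Proof of Theorem~\ref{thm:value}}
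\label{sec:value}

Assumption~\ref{ass:deg} is in force from now on. Abbreviate
\[
d=m_\infty,\qquad\theta=\frac{m_2}{m_1},\qquad\ell=(\log n)^\xi.
\]
Then $m_k\asymp nd^k$ for $k=1,2,3$, and
\begin{equation}
\label{eq:orders}
u(i)\asymp\frac1{\sqrt n},\qquad\theta\asymp d,\qquad p_{ij}\asymp\frac dn,\qquad\log n\le\sqrt\ell,\qquad\ell^2\ll d\ll n.
\end{equation}
We use these relations without further mention, as well as the fact that $\ee^{-\ell}$ decays faster than any power of $n$. Since $\Exp[A]=\theta uu^t$, the centered matrix is $H=(h_{ij})=A-\theta uu^t$. Define
\[
w=\frac{Hu}{\theta},\qquad x=\frac{Au}{\theta}=u+w.
\]
The vector $x$ is our approximation of $v_1$. Because $Au=\theta x$, it satisfies
\begin{equation}
\label{eq:defect}
Ax-\theta x=Aw.
\end{equation}

We quote three standard results.

\smallskip\noindent
\emph{Bernstein's inequality} \cite[Theorem 1.4]{Tro}. Let $X_k$ be finitely many independent centered symmetric $N\times N$ random matrices with $\|X_k\|\le R$ and $\|\sum_k\Exp[X_k^2]\|\le\sigma^2$. Then, for $s>0$,
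\[
\Pro\Big(\Big\|\sum_kX_k\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).
\]
The case $N=1$ is the scalar inequality. For $N\le n$ it follows that
\begin{equation}
\label{eq:bernstein}
\Pro\Big(\Big\|\sum_kX_k\Big\|>4\big(\sigma\sqrt\ell+R\ell\big)\Big)\le2n\ee^{-3\ell}\le\ee^{-2\ell}.
\end{equation}

\smallskip\noindent
\emph{The Efron-Stein inequality} \cite[Theorem 3.1]{BLM}. Let $Z$ be a square-integrable function of finitely many independent random variables, and let $Z_k'$ be its value when the $k$-th variable is replaced by an independent copy. Then
\begin{equation}
\label{eq:ES}
\Var(Z)\le\sum_k\Exp\big[(Z-Z_k')_+^2\big].
\end{equation}

\smallskip\noindent
\emph{Lindeberg's CLT, bounded case.} Let $S_n$ be a finite sum of independent centered random variables, each bounded in absolute value by a constant $R_n$. If $R_n^2/\Var(S_n)\to0$, then $S_n/\sqrt{\Var(S_n)}\weak\mathcal N(0,1)$.

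\smallskip
Section~\ref{sub:conc} bounds the right-hand side of \eqref{eq:defect}, and Section~\ref{sub:power} concludes that $v_1$ is close to $x$. The mean and the fluctuations of $\lambda_1$ are treated in Sections~\ref{sub:mean} and~\ref{sub:clt}.

\subsection{The spectral norm and the weighted degrees}
\label{sub:conc}

\begin{lemma}
\label{lem:conc}
There is an event $\cE$ with $\Pro(\cE^c)\le\ee^{-\ell}$ on which
\[
{\rm(a)}\ \ \|H\|=\bigo\big(\sqrt{d\ell}\big),\qquad
{\rm(b)}\ \ \|w\|_\infty+|\la u,w\ra|=\bigo\Big(\sqrt{\frac{\ell}{nd}}\Big),\qquad
{\rm(c)}\ \ \|Aw\|_\infty=\bigo\Big(\sqrt{\frac\ell n}\Big).
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:bernstein} a total of $2n+2$ times, and let $\cE$ be the event that all the resulting bounds hold. Then $\Pro(\cE^c)\le(2n+2)\ee^{-2\ell}\le\ee^{-\ell}$.

(a) This step is well known \cite{Oli,CR}. Write $H=\sum_{j\le k}h_{jk}E^{jk}$, where $E^{jk}$ has entry $1$ at $(j,k)$ and $(k,j)$, and entry $0$ elsewhere. The summands have norm at most $1$. Their expected squares add up to the diagonal matrix with entries $\sum_kp_{jk}(1-p_{jk})\le d$. Apply \eqref{eq:bernstein} with $R=1$ and $\sigma^2=d$.

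(b) For a deterministic vector $y$ we have $\la y,Hu\ra=\sum_{j\le k}b_{jk}h_{jk}$ with
\[
|b_{jk}|\le|y(j)|\,u(k)+|y(k)|\,u(j).
\]
Hence $\max_{j\le k}|b_{jk}|=\bigo(\|y\|/\sqrt n)$ and $\sum_{j\le k}b_{jk}^2\le4\|y\|^2$, so that the sum has variance $\bigo(\|y\|^2d/n)$. By \eqref{eq:bernstein}, with probability at least $1-\ee^{-2\ell}$,
\begin{equation}
\label{eq:linear}
|\la y,Hu\ra|\le C\|y\|\sqrt{d\ell/n},
\end{equation}
where $C$ does not depend on $y$. Apply this to $y=u$ and to the $n$ coordinate vectors, and divide by $\theta$.

(c) Fix $i$. Now let $y$ be the $i$-th column of $A$, and let $H^{(i)}$ be $H$ with its $i$-th row and column set to zero. Then
\begin{equation}
\label{eq:split}
\theta\,(Aw)(i)=\la y,Hu\ra=\la y,H^{(i)}u\ra+y(i)\,(Hu)(i)+u(i)\sum_{j\ne i}y(j)h_{ji}.
\end{equation}
The proof of \eqref{eq:linear} applies equally to $H^{(i)}$, which is independent of $y$. Conditioning on $y$, we get $|\la y,H^{(i)}u\ra|\le C\|y\|\sqrt{d\ell/n}$ with probability at least $1-\ee^{-2\ell}$. Since $y$ has components in $\{0,1\}$, the bound (b) implies
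\[
\|y\|^2=\sum_jy(j)=\bigo\big(\sqrt n\,\la y,u\ra\big)=\bigo\big(\sqrt n\,\theta x(i)\big)=\bigo(d).
\]
On $\cE$, the three terms on the right of \eqref{eq:split} are therefore $\bigo(d\sqrt{\ell/n})$, $\bigo(\sqrt{d\ell/n})$ and $\bigo(d/\sqrt n)$. Divide by $\theta$.
\end{proof}

\subsection{Expansion for the principal eigenvector}
\label{sub:power}

The next lemma is the core of both theorems. Its proof is deterministic.

\begin{lemma}
\label{lem:power}
Write $v_1=u+w+r$. On $\cE$,
\begin{equation}
\label{eq:r}
\|r\|_\infty=\bigo\Big(\frac{\ell}{d\sqrt n}\Big),
\end{equation}
and consequently
\begin{equation}
\label{eq:close}
\|r\|=\bigo\Big(\frac\ell d\Big),\qquad
\la v_1,u\ra=1+\bigo\Big(\frac\ell d\Big),\qquad
\|v_1-u\|_\infty=\bigo\Big(\sqrt{\frac{\ell}{nd}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:conc}(b) gives $\la u,w\ra=\bigo(\ell/d)$ and
\begin{equation}
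\label{eq:x}
x(i)\asymp\frac1{\sqrt n},\qquad\|x\|^2=1+2\la u,w\ra+\|w\|^2=1+\bigo\Big(\frac\ell d\Big).
\end{equation}
Put $L=\lceil\log n\rceil$. We compute $z=(A/\theta)^Lx$ in two ways.

First, by \eqref{eq:defect}, \eqref{eq:x} and Lemma~\ref{lem:conc}(c), there is a positive $\delta=\bigo(\sqrt\ell/d)$ such that
\[
(1-\delta)\,x\le(A/\theta)\,x\le(1+\delta)\,x.
\]
The entries of $A$ are non-negative, so multiplication by $A/\theta$ preserves such inequalities. By induction, $(1-\delta)^Lx\le z\le(1+\delta)^Lx$. Since $L\delta=\bigo(\ell/d)=\smallo(1)$, this gives
\[
\|z-x\|_\infty=\bigo\Big(\frac{\ell}{d\sqrt n}\Big).
\]

Second, the eigenvalues of $\Exp[A]$ are $\theta,0,\ldots,0$. Weyl's inequality and Lemma~\ref{lem:conc}(a) show that $|\lambda_j|\le\|H\|\le\ee^{-2}\theta$ for all $j\ge2$. Expanding $x$ in an orthonormal eigenbasis of $A$ that contains $v_1$, we find
\[
\|z-cv_1\|\le\ee^{-2L}\|x\|=\bigo(n^{-2}),\qquad\text{where }c=(\lambda_1/\theta)^L\la v_1,x\ra\ge0.
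\]

Together these give $\|cv_1-x\|_\infty=\bigo(\ell/(d\sqrt n))$. Taking Euclidean norms and using \eqref{eq:x}, we get $c=\|x\|+\bigo(\ell/d)=1+\bigo(\ell/d)$. Division by $c$ yields \eqref{eq:r}, because $\|x\|_\infty=\bigo(1/\sqrt n)$. Finally, \eqref{eq:close} follows from \eqref{eq:r} and Lemma~\ref{lem:conc}(b).
\end{proof}

\subsection{Expansion for the principal eigenvalue}
\label{sub:mean}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:value}(I)}]
By the symmetry of $A$,
\[
\lambda_1\la v_1,u\ra=\la v_1,Au\ra=\theta\la v_1,u\ra+\theta\la v_1,w\ra.
\]
On $\cE$, divide by $\la v_1,u\ra=1+\bigo(\ell/d)$, and then insert $v_1=u+w+r$ with $\|r\|=\bigo(\ell/d)$. This gives
\[
\lambda_1=\theta+\theta\la v_1,w\ra+\bigo(\ell\|w\|)=\theta+\theta\la u,w\ra+\theta\|w\|^2+\bigo(\ell\|w\|).
\]
Off $\cE$ the same formula holds with error $\bigo(n^2)$, since $\|A\|,\|H\|\le n$. Now $\Exp[w]=0$, and the entries within a row of $H$ are independent. Using $\sum_ip_{ij}=d_j$, we obtain
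\[
\theta\,\Exp\big[\|w\|^2\big]=\frac1\theta\sum_{i,j}p_{ij}(1-p_{ij})\,\frac{d_j^2}{m_2}=\Big(1+\bigo\Big(\frac dn\Big)\Big)\frac{m_1m_3}{m_2^2}\asymp1.
\]
In particular, $\Exp[\|w\|]=\bigo(1/\sqrt d)$. Therefore
\[
\Exp[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}+\bigo\Big(\frac dn+\frac{\ell}{\sqrt d}+n^2\ee^{-\ell}\Big),
\]
and the error tends to zero by \eqref{eq:orders}.
\end{proof}

\subsection{CLT for the principal eigenvalue}
\label{sub:clt}

\begin{lemma}
\label{lem:var}
The random variable $Z=\lambda_1-\la u,Au\ra$ satisfies $\Var(Z)=\bigo(\ell/n)$.
\end{lemma}

\begin{proof}
For $i\le j$, replace $a_{ij}=a_{ji}$ by an independent copy $a_{ij}'$. Call the new matrix $A'$, and the new value $Z_{ij}'$. The largest eigenvalue of $A'$ is at least $\la v_1,A'v_1\ra$, and so
\[
Z-Z_{ij}'\le\la v_1,(A-A')v_1\ra-\la u,(A-A')u\ra\le2\,|a_{ij}-a_{ij}'|\,\big|v_1(i)v_1(j)-u(i)u(j)\big|.
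\]
The last factor involves only the original matrix $A$. It never exceeds $1$, and on $\cE$ it is $\bigo(n^{-1}\sqrt{\ell/d})$ by \eqref{eq:close}. Since $\Exp[(a_{ij}-a_{ij}')^2]\le2p_{ij}$, the inequality \eqref{eq:ES} gives
\[
\Var(Z)\le\bigo\Big(\frac{\ell}{n^2d}\Big)\sum_{i\le j}p_{ij}+4n^2\,\Pro(\cE^c)=\bigo\Big(\frac\ell n\Big).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:value}(II)}]
Since $\max_{i,j}p_{ij}\to0$, we have $\sigma_1^2\sim\sum_{i,j}p_{ij}^3=m_3^2/m_1^3\asymp d^3/n$. From $\theta u(i)u(j)=p_{ij}$ we get the identity
\[
\theta\,(\lambda_1-\Exp[\lambda_1])=S+\theta\,(Z-\Exp[Z]),\qquad S=2\sum_{i<j}p_{ij}h_{ij}+\sum_ip_{ii}h_{ii}.
\]
By Lemma~\ref{lem:var}, $\theta^2\Var(Z)/\sigma_1^2=\bigo(\ell/d)$, so $\theta(Z-\Exp[Z])/\sigma_1\to0$ in probability. The summands of $S$ are independent, centered and bounded by $\bigo(d/n)=\smallo(\sigma_1)$, and
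\[
\Var(S)=2\sigma_1^2-\sum_ip_{ii}^3(1-p_{ii})=\big(2+\bigo(1/n)\big)\,\sigma_1^2.
\]
Lindeberg's CLT gives $S/\sigma_1\weak\mathcal N(0,2)$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:vector}}
\label{sec:vector}

All four parts come from the decomposition $v_1=u+w+r$ in Lemma~\ref{lem:power}.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:vector}(I)--(III)}]
Parts (I) and (II) are contained in \eqref{eq:close}. For (III), recall that $\Exp[w]=0$, and note that $\|r\|\le\|v_1\|+\|x\|=\bigo(n)$ for every realisation of the graph. By \eqref{eq:r},
\[
\Exp[v_1(i)]-u(i)=\Exp[r(i)]=\bigo\Big(\frac{\ell}{d\sqrt n}+n\ee^{-\ell}\Big)=\bigo\Big(\frac{\ell}{\sqrt{m_2}}\Big).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:vector}(IV)}]
We have $s_1^2(i)\sim\sum_jd_j^2p_{ij}=d_im_3/m_1\asymp d^3$ and $w(i)=m_1m_2^{-3/2}\sum_jh_{ij}d_j$. Hence
\[
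\frac{m_2^{3/2}}{m_1}\left(\frac{v_1(i)-u(i)}{s_1(i)}\right)=\frac1{s_1(i)}\sum_jh_{ij}d_j+\bigo\big(\sqrt{nd}\,|r(i)|\big).
\]
On $\cE$ the last term is $\bigo(\ell/\sqrt d)=\smallo(1)$ by \eqref{eq:r}, so it tends to zero in probability. The random variables $h_{ij}d_j$, $j\in[n]$, are independent, centered and bounded by $d=\smallo(s_1(i))$, and their variances add up to $s_1^2(i)$. Lindeberg's CLT gives the claim.
\end{proof}

\end{document}
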